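# List Recovery of Randomly Planted Partitions in Arbitrary Unknown Hosts of Average Degree at Least exp(C√log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random graph with given expected degrees and a planted partition, the edge probabilities are those of a rank-one matrix, multiplied by factors that depend on the classes of the endpoints. We replace the rank-one matrix by an *arbitrary* matrix, the host, which the algorithm never sees. The classes are assigned at random. The matrix of factors is fixed and known, and no two of its rows are proportional or orthogonal.

For every host of average degree at least $\exp(C\sqrt{\log n})$, we recover the partition in polynomial time, with high probability, in the following sense. The graph is divided into pieces by cutting a vanishing fraction of its edges, and each piece receives a short list of partitions. One choice from each list gives the planted partition, up to a vanishing fraction of the volume. Neither pieces nor lists can be avoided. If the host is at most a constant multiple of the rank-one matrix with the same degrees, a large constant average degree suffices for any constant accuracy.

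As a consequence, a randomly planted 3-colouring in *any* graph of average degree at least $\exp(C\sqrt{\log n})$ allows us to find a 3-colouring with a vanishing fraction of monochromatic edges. No expansion or spectral property of the host is assumed. The proof rests on a new inequality for eigenvectors of reversible Markov chains.

## 1 Introduction

We start with the model. The reasons for studying it follow in Subsection 1.2.

### 1.1 The model

Let $V=\{1,\dots,n\}$. Fix $k\ge2$, positive probabilities $p_1,\dots,p_k$ summing to 1, and a symmetric $k\times k$ matrix $D=(d_{ij})$ with entries in $[0,1]$. A *host* is any symmetric $n\times n$ matrix $Q=(q_{uv})$ with entries in $[0,1]$, zero diagonal and no zero row. Its degrees are $w_u=\sum_vq_{uv}$, and $\bar w=\sum_uw_u/n$ is their average.

Once the host is fixed, each vertex $u$ independently draws a class $\psi(u)\in[k]$ according to $p$. The graph $G=(V,E)$ then contains each edge $\{u,v\}$ independently with probability
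$$d_{\psi(u),\psi(v)}\cdot q_{uv}.$$
We write $V_i=\psi^{-1}(i)$ and $V_I=\psi^{-1}(I)$. Vertex sets are measured by their relative volume $\mu$, where $\mu_u=\deg(u)/(2|E|)$. We place two restrictions on $D$.

1. No two rows of $D$ are proportional.
2. Any two rows of $D$ have a positive inner product.

Both hold for every positive matrix of full rank. They also hold for planted colourings with $k\ge3$, where $d_{ii}=0$ and $d_{ij}=1$ for $i\ne j$.

Apart from $\bar w$, the only feature of the host that enters our result is
$$N=\min\Big\{\,n,\ \max_{u,v}\ q_{uv}\cdot\frac{\bar wn}{w_uw_v}\Big\}.$$
Always $1\le N\le n$. Random graphs with given expected degrees have $N=O(1)$.

Put $d_i=\sum_jd_{ij}p_j$. The Markov chain $P(i,j)=d_{ij}p_j/d_i$ on $[k]$ is reversible, with stationary distribution $\rho_i\propto p_id_i$. For $I\subseteq[k]$ with $|I|\ge2$, define a chain on $I$ by
$$P_I(i,j)=P^2(i,j)/P^2(i,I).$$
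It is reversible with respect to $\rho^I_i\propto\rho_iP^2(i,I)$. The following facts are checked in Subsection 2.2.

**Lemma 1.**
1. *$P^2$ and $P_I$ have positive entries. In particular, all eigenvalues of $P$ except a simple eigenvalue 1 lie in $(-1,1)$.*
2. *The eigenvalues of $P_I$ are non-negative, and the second largest, $\lambda_I$, lies in $(0,1)$.*

### 1.2 Motivation and related literature

Clustering algorithms are run on networks that do not resemble $G_{n,p}$. Dasgupta, Hopcroft and McSherry [8] therefore studied planted partitions in graphs with given expected degrees. Coja-Oghlan, Goerdt and Lanka [6] reached constant degrees by dividing each entry of the adjacency matrix by the product of the two expected degrees. After this division, all entries of a block have the same mean. Later work removed the need to know the expected degrees [7] and, for bounded weights, reached the detection threshold [12].

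These results still require the background to be of rank one. A real network also has geometry, hierarchy, and clusters unrelated to the ones we seek. The underlying question is whether *any* model of the background is needed. Our parameter $N$ is the largest entry of the host under the normalization of [6], capped at $n$. We ask nothing else of the normalized entries.

The closest earlier work concerns colourings. David and Feige [9] extended the algorithm of Alon and Kahale [1] to random plantings in regular spectral expanders. They asked whether a legal colouring can be found for every regular host, and noted that it can when the degree is linear in $n$. Kumar, Louis and Tulsiani [16] and Buhai, Hua, Steurer and Vári-Kakas [5] treat graphs with few large eigenvalues and one-sided expanders. In these works, as in the general method of [4], the running time is exponential in the number of large eigenvalues. For an arbitrary host this number can be a power of $n$.

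Other semi-random models distribute the randomness differently. In [17] the graph inside the classes is arbitrary, but the edges between them come from a uniformly random graph. In [13] the underlying hypergraph is arbitrary, but the algorithm sees it together with random signs. In our model the host controls all pairs and is hidden.

For general hosts we know of no earlier polynomial-time recovery guarantee, even at degree $\sqrt n$. Our result answers the approximate version of the question of David and Feige for all degrees above $\exp(C\sqrt{\log n})$. It does not produce a legal colouring.

Three features of the statement are forced.

*Lists.* Let $q_{uv}=d_{\tau(u),\tau(v)}$, where $\tau$ is an independent copy of $\psi$. Then $\psi$ and $\tau$ enter the law of $G$ symmetrically, and no algorithm can tell which was planted last.

*Pieces.* A disjoint union of such hosts has this ambiguity independently in each component.

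*Random classes.* In [6] the partition may be arbitrary. With an arbitrary host as well, every 3-colourable graph would be an instance. It is NP-hard to 3-colour such graphs with an arbitrarily small constant fraction of monochromatic edges [19]. Replacing each vertex by many copies shows that large degrees do not help.

### 1.3 Techniques and result

Let $B$ be a reversible Markov chain, and let $s$ assign a vector to each state. The *local covariance* of $s$ at $u$ is the covariance matrix of $s$ after one step from $u$:
$$C_u(s)=B(s\otimes s)(u)-Bs(u)\otimes Bs(u).$$
With $u$ drawn from the stationary distribution, and $|\cdot|$ the Euclidean (Frobenius) norm, put
$$\operatorname{loc}(s)=\mathbf E|C_u(s)|^2,\qquad \operatorname{res}(s)=\mathbf E|Bs-\lambda s|^2,\qquad \operatorname{mass}(s)=\mathbf E|s|^2 .$$
We look for approximate eigenvectors of small local covariance by minimizing
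$$\Phi_B(s)=\operatorname{loc}(s)+\Lambda\cdot\operatorname{res}(s)-2\theta\cdot\operatorname{mass}(s).\tag{1}$$

The algorithm uses integers $3\le m_I\le m$, fixed in Subsection 2.2, and large constants $C_0,C_1,C_2$. All of these depend only on $D$ and $p$. Given an accuracy $\eta$, let $\delta_{k-1}=\eta^{C_0}$ and $\delta_{j-1}=\delta_j^{3C_2}$. In round $j$ we set
$$\delta=\delta_j,\qquad\theta=\delta^{C_1},\qquad\beta=\theta^{4m},\qquad\Lambda=\beta^{-9},\qquad\varepsilon=\delta^{C_2}.$$
We write $A$ for the transition matrix of the simple random walk on $G$. The procedure Refine repeatedly splits the pieces of a partition along sparse cuts. It is specified in Subsection 5.3.

**Algorithm 2.**

*Input:* $G$, $D$, $p$ and $\eta$.

*Output:* A partition $\mathcal W$ of $V$ and, for each $W\in\mathcal W$, a list of maps $W\to[k]$.

1. Let $\mathcal U_0=\{V\}$, and give $V$ the candidate sets $\emptyset$ and $V$.
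2. For $j=1,\dots,k-1$, let $\mathcal U_j=\text{Refine}(A^2,\mathcal U_{j-1},\beta)$. Each new piece inherits its intersections with the candidates of its parent. Then call Split$(S,I)$ for every candidate $S$ of a piece of $\mathcal U_{j-1}$ and every $I\subseteq[k]$ with $|I|\ge2$.
3. Let $\mathcal W=\text{Refine}(A,\{V\},\eta^4)$.
4. For $W\in\mathcal W$, take the (at most) three pieces $U\in\mathcal U_{k-1}$ with the largest $\mu(W\cap U)$. Choose candidates $S_1,\dots,S_k$ of each such $U$ in all possible ways. Each choice gives a map, which labels $u\in W\cap U$ by the least $i$ with $u\in S_i$ and labels all remaining vertices by 1.

*Split$(S,I)$:*

(a) Let $B$ be the random walk on $S$ with edge weights $\mu_uA^2(u,v)$. Let $\nu$ be proportional to its weighted degrees, and let $\lambda=\lambda_I$. Among all $s=Bg$ with $g:S\to\mathbb R^n$ and $|g|\le1$, find one that minimizes (1) up to an additive $\theta^4$. Put $Z=s/\sqrt\theta$.

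(b) For each $U\in\mathcal U_j$, consider the law of $Z(u)$ when $u\in U\cap S$ has probability proportional to $\nu_u\exp(-\delta^3|Z(u)|^2)$. Contract its cumulant tensor of order $m_I$ with a fresh standard Gaussian tensor of order $m_I-2$. This gives a symmetric matrix $Y$.

(c) Take unit eigenvectors $e$ of $Y$ for the at most $1/\theta$ eigenvalues of largest modulus. For each of them, and each $t\in\delta\mathbb Z$ with $|t|\le1/\delta$, add $\{u\in U\cap S:\langle e,Z(u)\rangle>t\}$ and its complement in $U\cap S$ to the candidates of $U$.

Sets of volume zero are skipped in Split. Step (a) is a convex program in the Gram matrix of $g$. Indeed, the Gram matrix $X$ of $s$ depends linearly on it, and res and mass are linear in $X$. Moreover $|C_u(s)|=|L_u^{1/2}XL_u^{1/2}|$, where $L_u=\operatorname{diag}(b)-bb^t\succeq0$ for $b=B(u,\cdot)$. As usual, we disregard rounding errors in linear algebra.

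**Theorem 3.** *Let $D$ and $p$ be as in Subsection 1.1. There are $C,\eta_0>0$ such that the following holds for every host $Q$ and every $\eta$ with*
$$0<\eta\le\min\big\{\eta_0,\ e^{-\sqrt{\ln N}}\big\}\qquad\text{and}\qquad\bar w\ge\eta^{-C}.$$
*Algorithm 2 runs in time polynomial in $n$, and each list has at most $\eta^{-C}$ members. With probability at least $1-\eta$:*

1. *Pairs of vertices in different pieces carry at most an $\eta$-fraction of the edges of $G$, and at most an $\eta$-fraction of the weight of $Q$.*
2. *One can choose a map from each list so that the resulting map $V\to[k]$ differs from $\psi$ on a set of relative volume at most $\eta$.*

Taking $\eta=e^{-\sqrt{\ln n}}$ covers every host with $\bar w\ge e^{C\sqrt{\ln n}}$, with lists of size $n^{o(1)}$. For bounded $N$, both $\eta$ and $\bar w$ may be constant, and individual degrees need no lower bound. We do not know whether smaller degrees suffice for all hosts.

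**Corollary 4.** *Under the assumptions of Theorem 3, the following hold with probability at least $1-\eta$.*

1. *Let each edge have a cost in $[0,1]$, given by a symmetric function of the labels of its ends. In polynomial time we find a labelling whose classes have relative volumes $\rho_i\pm2\eta$ and whose cost exceeds that of $\psi$ by at most $3\eta|E|$. For a planted colouring, at most $3\eta|E|$ edges are monochromatic.*
2. *If $Q$ has conductance at least $\gamma>\eta$, we find a single list of at most $\eta^{-C}$ maps $V\to[k]$, one of which differs from $\psi$ on relative volume $O(\eta/\gamma)$.*

Section 2 states the tools. Section 3 derives Theorem 3 from a guarantee for Split, which is proved in Section 4.

## 2 Basic facts

### 2.1 Notation

1. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $D$ and $p$. We choose $C_0,C_1,C_2,C$ large in this order, and then $\eta_0$ small.
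2. A *field* is a function with values in a Euclidean space of any finite dimension. It is *bounded* if its norm is $O(1)$ everywhere. We write $\|\cdot\|$ for the $L^2$-norm under the relevant stationary distribution.
3. The random walk on the host is $T(u,v)=q_{uv}/w_u$, with stationary distribution $\pi_u=w_u/(\bar wn)$. The chain $K=T\otimes P$ on $V\times[k]$ moves both coordinates independently.
4. We put $\varphi_i(u)=\mathbf 1[\psi(u)=i]-p_i$. For fields $f$ on $V$ and $F$ on $V\times[k]$, let
$$f^\uparrow(u,i)=\mathbf 1[\psi(u)=i]\,f(u)/p_i,\qquad F^\downarrow(u)=F(u,\psi(u)).$$
5. A field on $V$ is *smooth* if it equals $Tf$, and *regular* if it equals $Tf\pm Tg\otimes Tg$, with $f,g$ bounded. A field $F$ on a product $V\times I$ is smooth or regular if every $F(\cdot,i)$ is.
6. For a partition $\mathcal U$, $\operatorname{cut}_B(\mathcal U)$ is the probability that a stationary step of $B$ changes the piece. We put $\mathcal E_B(f)=\mathbf E|f(u)-f(v)|^2$ for such a step $(u,v)$. The field $f_{\mathcal U}$ is the $\mu$-average of $f$ on each piece.
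7. $f\approx g$ means $\mathbf E_\pi|f-g|=O(\bar w^{-c})$. Here $c>0$ is a constant that we may decrease a bounded number of times. The same symbol is used for numbers.

### 2.2 Proof of Lemma 1

Up to a positive factor, $\rho_iP^2(i,j)$ equals $\sum_l(p_id_{il})(p_jd_{jl})\,p_l/d_l$. This is a Gram matrix of rescaled rows of $D$. Its entries are positive by restriction 2, and its $I\times I$ submatrix has rank at least two by restriction 1. Both items now follow from the Perron–Frobenius theorem. □

We use the lemma to fix some further objects for each $I$. Let $\lambda=\lambda_I$. Let the coordinates of $x:I\to\mathbb R^r$ form an orthonormal basis, in $L^2(\rho^I)$, of the $\lambda$-eigenspace of $P_I$. Let $\Sigma_i$ be the covariance matrix of $x_j$ for $j\sim P_I(i,\cdot)$. Each $\Sigma_i$ is positive definite because $P_I$ is positive, and
$$\sum_i\rho^I_i\,\Sigma_i=(1-\lambda^2)\,\mathrm{Id}.\tag{2}$$
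Hence the function
$$\operatorname{val}(M)=\sum_i\rho^I_i\operatorname{tr}(M\Sigma_iM\Sigma_i)-2\operatorname{tr}M$$
is strongly convex on symmetric matrices. It is negative at small positive multiples of the identity, so its minimizer $M_*$ among positive semidefinite matrices is nonzero. For all $M\succeq0$,
$$\operatorname{val}(M)-\operatorname{val}(M_*)=\Omega(|M-M_*|^2).\tag{3}$$

Put $\xi_i=M_*^{1/2}x_i$. For $i\sim\rho^I$ this random vector is bounded and not constant, so it is not Gaussian. It therefore has a nonzero cumulant tensor of some order $m_I\ge3$. We let $m=\max_Im_I$.

### 2.3 The idea of our program

Because the classes are random, the walk on $G$ behaves like the product chain $K$. The planted eigenvectors are therefore present whatever the host is. The difficulty is that the host may have a huge number of eigenvectors with the same eigenvalue.

In a product chain, a function of the class and a function of the host vertex have no local covariance with each other. So the objective (1) gains from including the planted vectors, regardless of what else is included. It remains to prevent the host vectors from swamping them. The next inequality does this by showing that no collection of eigenvectors is much cheaper than the planted one.

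**Lemma 5.** *Let $0<|\lambda|<1$ and $H\ge1$. Let $B$ be a finite reversible chain in which, for every initial distribution, two consecutive states have mutual information at most $H$. Then every field $s$ satisfies*
$$\operatorname{loc}(s)+\mathbf E|Bs-\lambda s|^4\ \ge\ e^{-C_\lambda\sqrt H}\cdot\mathbf E|s|^4,$$
*where $C_\lambda$ depends only on $\lambda$.*

The mutual information is at most the logarithm of the number of states. It is also at most the logarithm of the largest ratio between $B(u,v)$ and the stationary probability of $v$. This is how $N$ enters.

The next lemma makes the comparison with the product chain precise.

**Lemma 6.** *Fix $O(1)$ numbers $a\in[0,\bar w^{1/4}]$. With probability $1-O(\bar w^{-1/8})$ the following hold for all $i\in[k]$, uniformly in the fields involved.*

1. *$\sum_u|\mu_u-\pi_u\rho_{\psi(u)}/p_{\psi(u)}|\approx0$, and $Af\approx(Kf^\uparrow)^\downarrow$ for bounded $f$.*
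2. *For regular $F$ on $V$ we have $T(\varphi_iF)\approx0$ and $\mathbf E_\pi[\varphi_i|F|^2]\approx0$. For smooth $F$, also $\mathbf E_\pi[\varphi_i|F|]\approx0$.*
3. *For each of the fixed $a$, all $0\le l\le m$, all smooth real functions $f_1,f_2$ and all fields $g$ with $|g|\le1$,*
$$\mathbf E_\pi\big[\varphi_i\,f_1\,f_2^{\,l}\,e^{-a|Tg|^2}\big]\approx0.$$

We call $(G,\psi)$ *typical* if these statements hold. The numbers $a$ are named in Subsection 4.3. By item 1, closeness of bounded fields can be measured under $\mu$ as well as under $\pi$. By item 2, $K(F^\downarrow)^\uparrow\approx KF$ for regular $F$. Consequently, for regular $F$ and bounded $f$,
$$AF^\downarrow\approx(KF)^\downarrow,\qquad A^2f\approx(K^2f^\uparrow)^\downarrow,\qquad\mathbf E_\mu|F^\downarrow|^2\approx\mathbf E_{\pi\otimes\rho}|F|^2.\tag{4}$$

**Lemma 7.** *Let $(G,\psi)$ be typical and $l\in\{1,2\}$. Let $\beta$ be one of the values passed to Refine in Algorithm 2, and suppose $\operatorname{cut}_{A^l}(\mathcal U)\le\beta$. Then $\mathcal U'=\mathrm{Refine}(A^l,\mathcal U,\beta)$ refines $\mathcal U$, and for all bounded $f$*
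$$\operatorname{cut}_{A^l}(\mathcal U')\le2\beta,\qquad\operatorname{cut}_{T^l}(\mathcal U')=O(\sqrt\beta),\qquad\mathbf E_\mu|f-f_{\mathcal U'}|^2=O\big(\beta^{-4}\mathcal E_{A^l}(f)+\sqrt\beta\big).$$

Lemmas 5–7 are proved in Section 5. They lead to the following guarantee for one round.

**Theorem 8.** *Let $(G,\psi)$ be typical, let $|I|\ge2$, and take the parameters of any round. Suppose that $\operatorname{cut}_{A^2}(\mathcal U)\le\varepsilon$ and $\mu(S\triangle V_I)\le\varepsilon$. Let $\mathcal U'=\mathrm{Refine}(A^2,\mathcal U,\beta)$ be the new partition, and run Split$(S\cap U,I)$ for all $U\in\mathcal U$.*

*With probability $1-O(\sqrt\delta)$ we can choose, for each $U\in\mathcal U'$, a set $\emptyset\ne I_U\subsetneq I$ and two sets $S'_U,S''_U$, each empty or a candidate added for $U$, such that*
$$\sum_{U\in\mathcal U'}\Big(\mu\big(S'_U\triangle(V_{I_U}\cap U)\big)+\mu\big(S''_U\triangle(V_{I\setminus I_U}\cap U)\big)\Big)\le\sqrt\delta.$$

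## 3 Proof of Theorem 3

Each round multiplies the number of candidates per piece by $O(\theta^{-1}\delta^{-2})$. All parameters are fixed powers of $\eta$, and $\eta^{-C}\le\bar w\le n$. This gives the list size and the running time. Assume from now on that $(G,\psi)$ is typical.

By Lemma 7 and induction, the partition of round $j$ has $\operatorname{cut}_{A^2}(\mathcal U_j)\le2\beta\le\delta_j$. For $U\in\mathcal U_j$, let $\operatorname{err}_j(U,I)$ be the least value of $\mu(S\triangle(V_I\cap U))$ over the candidates $S$ of $U$. We claim that each $U\in\mathcal U_j$ has a partition $\mathcal J(U)$ of $[k]$ into at least $j+1$ blocks such that
$$\sum_{U\in\mathcal U_j}\ \sum_{I\in\mathcal J(U)}\operatorname{err}_j(U,I)\le\delta_j^{1/3}.\tag{5}$$
For $j=0$ the single block $[k]$ has error zero.

Suppose (5) holds for $j-1$, and fix $I$ with $|I|\ge2$. Define a set $S$ piece by piece. If $I\in\mathcal J(U)$, let $S\cap U$ be the best candidate for $V_I\cap U$. Otherwise let $S\cap U=V_I\cap U$. Since $\delta_{j-1}^{1/3}$ is the $\varepsilon$ of round $j$, Theorem 8 applies. The algorithm performs the calls on pieces of the first kind. The other calls are only imagined, and we do not use their output.

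A new piece $U'\subseteq U$ obtains $\mathcal J(U')$ from $\mathcal J(U)$ by splitting every block $I$ with $|I|\ge2$ into $I_{U'}$ and $I\setminus I_{U'}$. Singleton blocks use inherited candidates. The number of blocks grows unless it is already $k$. The total error is at most $\delta_{j-1}^{1/3}+2^k\sqrt{\delta_j}\le\delta_j^{1/3}$. This proves (5), with failure probability $O(\sqrt{\delta_j})$ in round $j$. After round $k-1$ all blocks are singletons.

The pieces of $\mathcal U_{k-1}$ are nearly closed under two steps of the walk, but perhaps not under one, since the host may be bipartite. Steps 3 and 4 repair this. Lemma 7 gives $\operatorname{cut}_A(\mathcal W)\le2\eta^4$ and $\operatorname{cut}_T(\mathcal W)=O(\eta^2)$, which is item 1.

Let $\chi(u)$ be the standard basis vector indexed by the piece of $\mathcal U_{k-1}$ containing $u$, and put $f=(\chi+A\chi)/2$. For a stationary step $(u,v)$ of $A$,
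$$\mathcal E_A(f)\le\mathbf E|\chi(u)-A\chi(v)|^2=1-\|A\chi\|^2=\operatorname{cut}_{A^2}(\mathcal U_{k-1})\le\eta^{C_0}.$$
For $C_0\ge18$, Lemma 7 yields $\mathbf E_\mu|f-f_{\mathcal W}|^2=O(\eta^2)$.

On each $W$ the value of $f_{\mathcal W}$ is a probability vector, so at most three of its coordinates exceed $1/4$. The coordinate of $f(u)$ that belongs to the piece of $u$ is at least $1/2$. Hence the vertices outside the three pieces of Step 4 have total volume $O(\eta^2)$. Choosing the candidates from (5), we misclassify volume $O(\eta^2)+\delta_{k-1}^{1/3}\le\eta$. The failure probabilities sum to less than $\eta$. □

*Proof of Corollary 4.* By Lemma 6, $\mu(V_i)\approx\rho_i$. So the choice in Theorem 3 has class volumes $\rho_i\pm2\eta$, and its cost exceeds that of $\psi$ by at most $2\eta|E|$. Among all choices with such volumes, we minimize the cost of the edges inside pieces. Dynamic programming over the pieces does this in polynomial time, because the $k$ degree sums are integers below $n^2$. Edges between pieces add at most $\eta|E|$.

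For item 2, the pieces with $\pi(W)\le1/2$ have total $\pi$-measure at most $\operatorname{cut}_T(\mathcal W)/\gamma\le\eta/\gamma$. Thus the largest piece has relative volume $1-O(\eta/\gamma)$. We extend the maps in its list arbitrarily. □

## 4 Proof of Theorem 8: One round of splitting

### 4.1 Passing to the product chain

Let $B$ be the walk with weights $b(u,v)=\mu_uA^2(u,v)$ if $u,v\in S$ lie in the same piece of $\mathcal U$, and $b(u,v)=0$ otherwise. Let $\nu$ be proportional to its weighted degrees. Vertices with $\nu_u=0$ stay put. The objective $\Phi_B$ is a weighted average of the objectives of the separate calls. Their solutions therefore combine to a field $s=Bg$, with $g=0$ outside $S$, that minimizes $\Phi_B$ up to $\theta^4$.

In this section $\approx$ allows an error $O(\varepsilon^c)$, measured under $\nu$ for fields involving $B$. This includes the earlier errors, because $\bar w\ge1/\varepsilon$. We take $C_2$ so large that these errors are at most $\Lambda^{-2}$.

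Put $K_I=T^2\otimes P_I$. Let $\kappa(u)=\rho^I_{\psi(u)}/p_{\psi(u)}$ on $V_I$. Outside $V_I$ we set $\kappa$, and every $F^\downarrow$ with $F$ defined on $V\times I$, equal to zero.

For bounded $f$, the field $\sum_vb(u,v)f(v)$ is within $\ell_1$-distance $O(\varepsilon)$ of $\mu_u\mathbf 1_{V_I}(u)A^2(\mathbf 1_{V_I}f)(u)$. On $V_I$, (4) gives
$$A^2(\mathbf 1_{V_I}f)(u)\approx P^2(\psi(u),I)\cdot(K_If^\uparrow)^\downarrow(u).$$
Apply this first to $f=1$, where $K_I1^\uparrow\approx1$, and then to general $f$. We obtain
$$\sum_u|\nu_u-\pi_u\kappa(u)|\approx0,\qquad Bf\approx(K_If^\uparrow)^\downarrow.\tag{6}$$

By Lemma 6(2), every regular $F$ on $V\times I$ then satisfies $BF^\downarrow\approx(K_IF)^\downarrow$ and $\mathbf E_\nu|F^\downarrow|^2\approx\mathbf E|F|^2$, the last expectation being under $\pi\otimes\rho^I$. Smooth $F$ also satisfy $\mathbf E_\nu|F^\downarrow|\approx\mathbf E|F|$.

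If $F$ is smooth, the fields $K_IF-\lambda F$, $F\otimes F$ and $K_I(F\otimes F)-K_IF\otimes K_IF$ are regular. Hence all three terms of (1) transfer. For smooth $F$ and bounded $s'$,
$$s'\approx F^\downarrow\quad\Longrightarrow\quad|\Phi_B(s')-\Phi_{K_I}(F)|\le\theta^4.\tag{7}$$

### 4.2 The shape of the optimum

Put $y=T^2(\kappa g)$ and $z_0=y/\sqrt\theta$. Inside an expectation over $u$, the letter $U$ denotes the piece of $\mathcal U'$ containing $u$.

**Lemma 9.** *There are linear isometries $R_U:\mathbb R^r\to\mathbb R^n$, for $U\in\mathcal U'$, with the following property. If $\Pi_U$ is the orthogonal projection onto $R_U(\operatorname{range}M_*)$, then*
$$\mathbf E_\nu|Z-R_U\xi^\downarrow-z_0|+\mathbf E_\pi|\Pi_Uz_0|=O(\theta^{1/5}).$$
*Moreover $\mathbf E_\pi|z_0|^2=O(1/\delta)$ and $\|T^2y-\lambda y\|=O(\beta)$.*

*Proof.* Let $F=K_Ig^\uparrow$. This field is smooth, and $s\approx F^\downarrow$ by (6).

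*The mass is small.* The zero field is feasible, so (7) gives $\Phi_{K_I}(F)\le2\theta^4$. In particular $\operatorname{res}(F)=O(1/\Lambda)$. Lemma 5 applies to $K_I$ with $H=\ln N+O(1)\le2\ln^2(1/\eta)$. For large $C_0$ its constant is at least $\delta$. As $F$ is bounded,
$$\delta\operatorname{mass}(F)^2\le\delta\,\mathbf E|F|^4\le\operatorname{loc}(F)+\Lambda\operatorname{res}(F)\le2\theta\operatorname{mass}(F)+2\theta^4.$$
Therefore
$$\operatorname{mass}(F)=O(\theta/\delta).\tag{8}$$

*A lower bound on the objective.* Decompose $F$ along the eigenspaces of $P_I$:
$$F(u,i)=y(u)+h(u)x_i+F_0(u,i).$$
The average of $F$ over $i$ is indeed $y$. The field $h$ is smooth, with values in the $n\times r$ matrices, and $F_0$ collects the eigenvalues in $[0,\lambda)$. The three parts lie in orthogonal $K_I$-invariant subspaces, so
$$\operatorname{res}(F)=\|T^2y-\lambda y\|^2+\lambda^2\|T^2h-h\|^2+\Omega(\|F_0\|^2).\tag{9}$$
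Together with (8), this proves the last two claims of the lemma.

Write $\zeta=\Lambda^{-1/4}\le\theta^4$. By (9), $\|F_0\|=O(\zeta^2)$ and $\mathcal E_{T^2}(h)=2\,\mathbf E_\pi\langle h,h-T^2h\rangle=O(\zeta^2)$. When computing the local covariance at $(u,i)$, we may thus drop $F_0$ and replace $h$ at the next vertex by $h(u)$. This changes $\operatorname{loc}(F)$ by $O(\zeta)$. The two coordinates move independently, so the covariance becomes
$$C_u(y)+h(u)\Sigma_ih(u)^t,$$
where $C_u(y)$ refers to $T^2$. By (2), the mixed term in its mean squared norm is $2(1-\lambda^2)\,\mathbf E\operatorname{tr}(h^tC_u(y)h)$. For a stationary step $(u,v)$ of $T^2$,
$$\mathbf E\operatorname{tr}(h^tC_u(y)h)=\mathbf E|h(u)^ty(v)|^2-\mathbf E|h(u)^tT^2y(u)|^2=(1-\lambda^2)\,\mathbf E_\pi|h^ty|^2\pm O(\zeta).$$
With $M(u)=h(u)^th(u)/\theta$ we conclude that
$$\Phi_{K_I}(F)\ge\Phi_{T^2}(y)+2(1-\lambda^2)^2\,\mathbf E_\pi|h^ty|^2+\theta^2\,\mathbf E_\pi\operatorname{val}(M)-O(\zeta).\tag{10}$$

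*A competitor.* We first show that $y$ alone is almost feasible. By the minimax theorem and the reversibility of $B$,
$$\min_{|g'|\le1}\mathbf E_\nu|y-Bg'|=\max_{|f|\le1}\big(\mathbf E_\nu\langle f,y\rangle-\mathbf E_\nu|Bf|\big).$$
For each such $f$, (6) and Lemma 6(2) give
$$\mathbf E_\nu\langle f,y\rangle\approx\mathbf E_\pi\langle T^2(\kappa f),\kappa g\rangle\le\mathbf E_\pi\big[\kappa\,|T^2(\kappa f)|\big]\approx\mathbf E_\pi|T^2(\kappa f)|\le\mathbf E|K_If^\uparrow|\approx\mathbf E_\nu|Bf|.$$
The second inequality holds because $T^2(\kappa f)$ is the average of $K_If^\uparrow$ over $i$. Hence $Bg'\approx y$ for some $g'$ with $|g'|\le1$. (This use of duality follows the proofs of dense model theorems [20].)

Let $t=\theta\max_i|\xi_i|^2/\lambda^2$ and consider the orthogonal sum
$$g''=\sqrt{1-t}\;g'\ \oplus\ (\sqrt\theta/\lambda)\,\xi^\downarrow.$$
It is feasible, since $|g''|\le1$ and only its Gram matrix matters. As $P_I\xi=\lambda\xi$, we have $Bg''\approx(F')^\downarrow$ for the smooth field $F'(u,i)=\sqrt{1-t}\,y(u)\oplus\sqrt\theta\,\xi_i$. The local covariances of $F'$ are block diagonal, so
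$$\Phi_{K_I}(F')\le\Phi_{T^2}(y)+2\theta t\operatorname{mass}(y)+\theta^2\operatorname{val}(M_*).\tag{11}$$

By near-optimality and (7), $\Phi_{K_I}(F)\le\Phi_{K_I}(F')+3\theta^4$. Insert (10) and (11), use (3) and (8), and divide by $\theta^2$. This gives
$$\mathbf E_\pi|h^th/\theta-M_*|^2+\mathbf E_\pi|h^ty/\theta|^2=O(\theta/\delta).\tag{12}$$

*The matrix $h$ is nearly constant on pieces.* Since $h$ is smooth, (4) gives $A^2h\approx T^2h$. Hence $\mathcal E_{A^2}(h)=O(\zeta^2)=O(\beta^{9/2})$. Lemma 7 shows that $\mathbf E_\pi|h-h_{\mathcal U'}|^2=O(\sqrt\beta)=O(\theta^6)$. So (12) remains true with $h_{\mathcal U'}$ in place of $h$.

Let $h_U$ be the value of $h_{\mathcal U'}$ on $U$. Take a polar decomposition $h_U/\sqrt\theta=R_UM_U^{1/2}$, where $M_U=h_U^th_U/\theta$. The matrix square root is Hölder continuous with exponent $1/2$, so
$$|h_U/\sqrt\theta-R_UM_*^{1/2}|=O(|M_U-M_*|^{1/2}).$$
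With $s\approx F^\downarrow$, this yields $\mathbf E_\nu|Z-R_U\xi^\downarrow-z_0|=O((\theta/\delta)^{1/4})$. Furthermore,
$$|\Pi_Uz_0|=O(|M_*^{1/2}R_U^tz_0|)=O\big(|h_U^ty/\theta|+|M_U-M_*|^{1/2}|z_0|\big).$$
By Cauchy–Schwarz, the right side has mean $O(\theta^{1/4}\delta^{-3/4})$. This is $O(\theta^{1/5})$ for $C_1\ge15$. □

### 4.3 Reading off the classes

By Lemma 9, on most pieces $Z$ is close to the sum of a function of the class and an orthogonal part coming from the host. We separate the two by cumulants, as in independent component analysis [10]. The Gaussian damping is taken from [2].

Put $z=(\mathrm{Id}-\Pi_U)z_0$, $\omega(v)=\exp(-\delta^3|v|^2)$ and $G_l(v)=\omega(v)\,v^{\otimes l}$ for $0\le l\le m$. The maximum norm and the Lipschitz constant of $G_l$ are both $O(\delta^{-2m})$.

*The class is nearly independent of the host part.* We claim that for all $i$ and $l$,
$$\sum_{U\in\mathcal U'}\big|\mathbf E_\pi[\mathbf 1_U\varphi_iG_l(z_0)]\big|=O(\theta).\tag{13}$$
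Let $X_U=\mathbf E_\pi[\mathbf 1_U\varphi_i\,\omega(z_0)\,y^{\otimes l}]$, and let $a_U$ be a unit vector maximizing $|\langle X_U,a^{\otimes l}\rangle|$. Expanding one factor of $\langle X_U,X_U\rangle$ gives $|X_U|^2=O(\pi(U))\cdot|\langle X_U,a_U^{\otimes l}\rangle|$. By Cauchy–Schwarz,
$$\Big(\sum_U|X_U|\Big)^2=O\big(\mathbf E_\pi[\varphi_i\,f_1f_2^{\,l}\,\omega(z_0)]\big),$$
where $f_1$ is a sign that is constant on each piece, and $f_2=\langle a_U,y\rangle$.

Lemma 7 gives $\operatorname{cut}_{T^2}(\mathcal U')=O(\sqrt\beta)$. Together with Lemma 9, this shows that $f_1$ and $f_2$ are within $O(\sqrt\beta)$, in $L^1(\pi)$, of the smooth functions $T^2f_1$ and $T^2f_2/\lambda$. Now apply Lemma 6(3) with
$$a=\delta^3\theta^{-1}\max_{i\in I}(\rho^I_i/p_i)^2.$$
These values, one for each round and each $I$, are the numbers fixed in that lemma. We get $\sum_U|X_U|=O(\beta^{1/4})=O(\theta^m)$. Dividing by $\theta^{l/2}$ proves (13).

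We next deduce that
$$\sum_U\Big|\mathbf E_\nu[\mathbf 1_UG_l(Z)]-\sum_{i\in I}\rho^I_i\,\mathbf E_\pi[\mathbf 1_UG_l(R_U\xi_i+z)]\Big|=O(\delta^{-2m}\theta^{1/5}).\tag{14}$$
Within this error, Lemma 9 and (6) let us replace $Z$ by $R_U\xi^\downarrow+z$ and $\nu$ by $\pi\kappa$. Since $\kappa\mathbf 1_{V_i}=\rho^I_i(1+\varphi_i/p_i)$, only the terms containing $\varphi_i$ remain to be bounded. Because $z\perp R_U\xi_i$, the damping factorizes. So $G_l(R_U\xi_i+z)$ is a sum of $2^l$ tensor products, each of a bounded tensor that is constant on $U$ with some $G_{l'}(z)$. Replacing $z$ by $z_0$ and using (13) gives (14).

Call $U$ *good* if its term in (14) is at most $\theta^{1/6}\pi(U)$ for every $l$, and
$$\mathbf E_\pi[\mathbf 1_U|z|^2]\le\delta^{-2}\pi(U),\qquad\mathbf E_\pi\big[\mathbf 1_{U\cap V_I}|Z-R_U\xi^\downarrow-z|\big]\le\theta^{1/6}\pi(U).\tag{15}$$
For large $C_1$, Markov's inequality shows that the other pieces have total $\pi$-measure $O(\delta)$. Fix a good $U$, and write $R,\Pi$ for $R_U,\Pi_U$.

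*The cumulant tensor splits.* Draw $i\in I$ with probability proportional to $\rho^I_i\omega(\xi_i)$. Independently, draw $u\in U$ with probability proportional to $\pi_u\omega(z(u))$. We compare the law of $R\xi_i+z(u)$ with the law in Step (b).

The normalizing constants are the two terms with $l=0$ in (14). Both are at least $\pi(U)/2$, by (15) and Jensen's inequality. So the moment tensors of the two laws, up to order $m$, have norm $O(\delta^{-2m})$ and differ by $O(\delta^{-2m}\theta^{1/6})$. A cumulant tensor of order $m_I$ is a fixed combination of products of at most $m$ moment tensors. With $L=\delta^{-2m^2}$, the two cumulant tensors thus have norm $O(L)$ and differ by $O(L\theta^{1/6})$.

Cumulants of independent vectors add. The comparison tensor is therefore the sum of a tensor on $\operatorname{range}\Pi$ and a tensor on $\ker\Pi$. The first has norm $\Omega(1)$ by the choice of $m_I$, since the law of $i$ is within $O(\delta^3)$ of $\rho^I$.

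Let $Y_1,Y_2$ be the contractions of these two tensors with the Gaussian tensor $\Gamma$ of Step (b). They are independent, because they depend on orthogonal components of $\Gamma$. The expected squared norm of a contraction equals the squared norm of the tensor. So with probability $1-O(\delta)$,
$$|Y-Y_1-Y_2|\le L\theta^{1/6}/\delta,\qquad|Y_1|,|Y_2|\le L/\delta.\tag{16}$$

*An eigenvalue of $Y_1$ is separated from those of $Y_2$.* Let $\alpha$ be an eigenvalue of $Y_1$ of largest modulus. In an orthonormal basis of $\operatorname{range}\Pi$, some entry of $Y_1$ is Gaussian with variance $\Omega(1)$. Hence $|\alpha|\ge\delta$ with probability $1-O(\delta)$.

The matrix $Y_1$ is linear in a standard Gaussian vector $\Gamma_1$ of bounded dimension. So $|\alpha|$ is the product of $|\Gamma_1|$ and an independent factor determined by the direction of $\Gamma_1$. With probability $1-O(\delta)$ this factor is at least $\delta^2$, since $|\Gamma_1|\le1/\delta$ with that probability. Given any such factor, $|\alpha|$ has density $O(\delta^{-2})$.

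Under (16), $Y_2$ has $O(L^2\delta^{-4})$ eigenvalues of modulus at least $\delta/2$. Put $\sigma=\delta^7/L^2$. By independence, with probability $1-O(\delta)$ the number $\alpha$ has distance at least $\sigma$ from the whole spectrum of $Y_2$.

For large $C_1$, the first bound in (16) is at most $\sigma\delta^4$. By Weyl's inequality, $Y$ has an eigenvalue $\alpha'$ within $\sigma\delta^4$ of $\alpha$. Only $O(L^2\delta^{-4})\le1/\theta$ eigenvalues of $Y$ have modulus at least $\delta/2$, so Step (c) uses an eigenvector $e$ for $\alpha'$. Projecting the eigenvalue equation onto $\ker\Pi$ gives $|(Y_2-\alpha')(e-\Pi e)|\le\sigma\delta^4$. Therefore $|e-\Pi e|\le2\delta^4$.

*A threshold separates the classes.* The numbers $t_i=\langle e,R\xi_i\rangle$ are $O(1)$. Their variance under $\rho^I$ is $|M_*^{1/2}R^te|^2=\Omega(|\Pi e|^2)=\Omega(1)$. So two consecutive values have a gap of length $\Omega(1)$, and Step (c) tries a threshold $t$ in the middle third of this gap. Let $I_U=\{i\in I:t_i>t\}$. By (15),
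$$\mathbf E_\pi\big[\mathbf 1_{U\cap V_I}\,|\langle e,Z\rangle-t_{\psi(u)}|\big]=O(\delta^3)\,\pi(U).$$
The two sets added for $e$ and $t$ therefore differ from $V_{I_U}\cap U$ and $V_{I\setminus I_U}\cap U$ by $\pi$-measure at most $O(\delta^3)\pi(U)+\pi(U\cap(S\triangle V_I))$.

On pieces that are not good, or where one of the Gaussian events fails, we choose empty sets and any $I_U$. The total error has expectation $O(\delta)$ under $\pi$, and hence under $\mu$. Markov's inequality completes the proof. □

## 5 Technical lemmas

### 5.1 Proof of Lemma 5

We show that a small local covariance would make the end of a random walk reveal too much about each earlier step. Summing information along a trajectory in this way goes back to the entropy theory of random walks [14].

Normalize $\mathbf E|s|^4=1$, and denote the left side of the inequality by $\alpha^4$. In this proof, constants depend only on $\lambda$. Let $(X,X')$ be a stationary step. Let $Z$ be a random vector with $\mathbf E|Z|^4\le16$ that is conditionally independent of $X'$ given $X$. By Cauchy–Schwarz,
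$$\mathbf E\langle Z,s(X')-\lambda s(X)\rangle^2\le\mathbf E\Big[|Z|^2\big(|C_X(s)|+|Bs(X)-\lambda s(X)|^2\big)\Big]\le8\alpha^2.\tag{17}$$

Let $J=\lceil\sqrt H\rceil+1$, and let $X_0,\dots,X_J$ be a stationary trajectory. Put $s_t=s(X_t)$ and $\Delta_t=s_t-\lambda s_{t-1}$. Errors are now measured in $L^2$.

Applying (17) forwards and backwards in time shows that $\langle s_{t-1},s_t\rangle$ is within $O(\alpha)$ of both $\lambda|s_{t-1}|^2$ and $\lambda|s_t|^2$. Hence $|s_t|^2$ is within $O(J\alpha)$ of $|s_0|^2$, and $\langle\Delta_t,s_t\rangle$ is within $O(J\alpha)$ of $(1-\lambda^2)|s_0|^2$. For $l>t$, (17) with $Z=\Delta_t$ shows that $\langle\Delta_t,s_l\rangle$ is within $O(\alpha)$ of $\lambda\langle\Delta_t,s_{l-1}\rangle$. Together,
$$\big\|\langle\Delta_t,s_J\rangle-\lambda^{J-t}(1-\lambda^2)|s_0|^2\big\|=O(J\alpha).\tag{18}$$
Now let $X'_t$ be a fresh step from $X_{t-1}$, otherwise independent of the trajectory. Then (17) with $Z=s_J$ gives
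$$\big\|\langle s(X'_t)-\lambda s_{t-1},s_J\rangle\big\|=O(\alpha).\tag{19}$$

Let $\mathbf P'$ be the probability measure with density $|s_0|^4$. It describes the same chain with another initial distribution. Any random variable $W$ and any $\tau>0$ satisfy
$$\mathbf P'\big[\,|W|\ge\tau|s_0|^2\,\big]\le\mathbf EW^2/\tau^2.$$
Take $\tau=|\lambda|^J(1-\lambda^2)/2$, and consider the event
$$|\langle s(X_t)-\lambda s_{t-1},s_J\rangle|\ge\tau|s_0|^2.$$
Let $b$ be a sufficiently large constant multiple of $J^2\alpha^2/\tau^2$. By (18), this event has $\mathbf P'$-probability at least $1-b$. By (19), it has probability at most $b$ when $X_t$ is replaced by $X'_t$.

Under $\mathbf P'$, the conditional mutual information $\mathrm I(X_t;X_J\mid X_0,\dots,X_{t-1})$ is the relative entropy between the laws of $(X_0,\dots,X_{t-1},X_t,X_J)$ and $(X_0,\dots,X_{t-1},X'_t,X_J)$. If $b\le1/2$, the data processing inequality bounds it below by $\frac12\ln(1/b)-\ln2$. By the chain rule and the Markov property,
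$$(J-1)\Big(\tfrac12\ln\tfrac1b-\ln2\Big)\le\sum_{t=1}^{J-1}\mathrm I(X_t;X_J\mid X_0,\dots,X_{t-1})\le\mathrm I(X_{J-1};X_J)\le H.$$
So in every case $b\ge e^{-2\sqrt H}/4$. This gives $\alpha\ge e^{-O(\sqrt H)}$. □

The order $\sqrt H$ is best possible, as a short code graph [3] shows. Walk on the $\ell\times\ell$ matrices $X$ over $\mathbb F_2$ by adding $vw^t$ for uniformly random vectors $v,w$. Let $s(X)$ be the unit vector with coordinates proportional to $(-1)^{a^tXb}$, for $a,b\ne0$. Then $Bs=s/2$, and two coordinates have zero local covariance unless they share $a$ or $b$. Thus $\operatorname{loc}(s)=O(2^{-\ell})$, while we may take $H=\ell^2$.

### 5.2 Proof of Lemma 6

We use two known inequalities.

*Grothendieck's inequality.* For any real matrix $(m_{uv})$, the maximum of $\sum m_{uv}\langle f(u),g(v)\rangle$ over fields with $|f|,|g|\le1$ is at most twice the maximum over real functions with $|f|,|g|\le1$. Its use for sparse planted partitions follows [11].

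*Vector contraction* [18]. Let $\Psi_u:\mathbb R^4\to\mathbb R$ be $L$-Lipschitz, and let $\epsilon_u,\epsilon_{ut}$ be independent uniform signs. For any bounded family of maps $F:V\to\mathbb R^4$,
$$\mathbf E\sup_F\sum_u\epsilon_u\Psi_u(F(u))\le\sqrt2\,L\cdot\mathbf E\sup_F\sum_{u,t}\epsilon_{ut}F_t(u).$$

Let $\Psi$ be $L$-Lipschitz on $[-1,1]^3\times[0,1]$, with $|\Psi(0)|\le L$. We claim that
$$\mathbf E\,\sup\big|\mathbf E_\pi[\varphi_i\,\Psi(Tf_1,Tf_2,Tf_3,|Tg|^2)]\big|=O(L/\sqrt{\bar w}).\tag{20}$$
The supremum is over real $f_1,f_2,f_3$ and fields $g$, all of norm at most 1 everywhere.

Since $\pi_u\le1/\bar w$, the constant $\Psi(0)$ contributes at most $L(\sum_u\pi_u^2)^{1/2}\le L/\sqrt{\bar w}$. So assume $\Psi(0)=0$. The family then contains the zero function, and removing the absolute value costs a factor 2. Symmetrize with an independent copy $\varphi'_i$ of $\varphi_i$. Then apply contraction to Lipschitz extensions of
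$$\Psi_u(v)=(\varphi_i(u)-\varphi'_i(u))\,\pi_u\Psi(v/\pi_u).$$
It remains to bound $\mathbf E\sup_f\mathbf E_\pi[\epsilon\,Tf]$ and $\mathbf E\sup_g\mathbf E_\pi[\epsilon|Tg|^2]$.

By reversibility, and since $q_{uv}\le1$, the first of these equals
$$\sum_u\pi_u\,\mathbf E|T\epsilon(u)|\le\sum_u\pi_u\Big(\sum_vT(u,v)^2\Big)^{1/2}\le\sum_u\pi_uw_u^{-1/2}\le\bar w^{-1/2}.$$
By Grothendieck's inequality, the second is at most $2\,\mathbf E\sup_{f,f'}\mathbf E_\pi[\epsilon\,Tf\,Tf']$ with real $f,f'$. Another contraction reduces it to the first. This proves (20).

We apply (20) to the functions
$$t_1t_2t_3,\qquad t_4,\qquad t_4^2,\qquad\sqrt{t_4+\bar w^{-1/2}},\qquad t_1t_2^{\,l}e^{-at_4}.$$
All have $L=O(\bar w^{1/4})$. With probability $1-O(\bar w^{-1/8})$, all the suprema are at most $\bar w^{-1/8}$. After rescaling, this gives item 3. It also gives $\mathbf E_\pi[\varphi_i|Tg|^l]\approx0$ for $l\in\{1,2,4\}$ and bounded $g$.

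By reversibility, the first function gives $\mathbf E_\pi|T(\varphi_i\,Tf\,Tg)|\le\bar w^{-1/8}$ for real $f,g$ with $|f|,|g|\le1$. To pass to bounded fields, take independent standard Gaussian vectors $\gamma,\gamma'$. Every matrix $M$ satisfies $|M|=O(\mathbf E|\gamma^tM\gamma'|)$. Truncate $\langle\gamma,f\rangle$ and $\langle\gamma',g\rangle$ at level $R$. At each vertex, the discarded parts have second moment $O(R^{-2})$. Therefore
$$\mathbf E_\pi|T(\varphi_i\,Tf\otimes Tg)|=O(R^2\bar w^{-1/8}+1/R).$$
Taking $R=\bar w^{1/24}$, and allowing $g=1$, we get $T(\varphi_iF)\approx0$ for all regular $F$.

For $F=Tf\pm Tg\otimes Tg$, the square $|F|^2$ consists of $|Tf|^2$, $|Tg|^4$ and a mixed term. The mixed term satisfies
$$\mathbf E_\pi[\varphi_i\langle Tf,Tg\otimes Tg\rangle]=\mathbf E_\pi\langle f,T(\varphi_i\,Tg\otimes Tg)\rangle\approx0.$$
This completes item 2.

For item 1, condition on $\psi$ and let $(a_{uv})$ be the adjacency matrix of $G$. For fixed sign vectors $f,g$, the sum $\sum_{u,v}(a_{uv}-\mathbf Ea_{uv})g(u)f(v)$ has variance at most $2\bar wn$. Bernstein's inequality and a union bound over the $4^n$ pairs show that all these sums are $O(n\sqrt{\bar w})$, with probability at least $1-e^{-n}$. By Grothendieck's inequality, every bounded field $f$ then satisfies
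$$\sum_u\Big|\frac{\deg(u)}{\bar wn}\,Af(u)-\pi_ud_{\psi(u)}\,(Kf^\uparrow)^\downarrow(u)\Big|=O(\bar w^{-1/2}).$$
Take $f=1$ first. Since $K1^\uparrow\approx1$, the numbers $\deg(u)/(\bar wn)$ are close in $\ell_1$ to $\pi_ud_{\psi(u)}$, whose sum is $\approx\sum_ip_id_i$. This gives the claim about $\mu$. Substituting it back gives the claim about $Af$. □

### 5.3 Proof of Lemma 7

Refine is the recursive spectral decomposition of [15]. Put $b(u,v)=\mu_uA^l(u,v)$. Call a piece *small* if $\mu(U)\le\beta\exp(-2\ln^2(1/\eta))$. On each other piece $U$, consider the chain $A^l$ with all moves out of $U$ suppressed.

If this chain has spectral gap below $\beta^4/8$, Cheeger's inequality [21] yields, from its second eigenvector, a set $S\subset U$ with
$$0<\mu(S)\le\mu(U)/2,\qquad b(S,U\setminus S)\le\beta^2\mu(S)/2.$$
Refine splits $U$ along $S$, and continues until no such piece remains.

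A split increases the cut by at most $\beta^2\mu(S)$. A vertex lies on the lighter side $O(\ln^2(1/\beta))\le1/\beta$ times. So the total increase is at most $\beta$, which is the first claim.

For the second claim, let $\chi(u)$ be the basis vector indexed by the piece of $\mathcal U'$ containing $u$. Then $\|\chi-A^l\chi\|^2\le\mathcal E_{A^l}(\chi)\le4\beta$. The field $F=K^l\chi^\uparrow$ is smooth, and $F^\downarrow\approx A^l\chi$. By (4), both $\|\chi-F^\downarrow\|$ and $\|K^lF-F\|$ are $O(\sqrt\beta)$.

Let $\bar F=\sum_i\rho_iF(\cdot,i)$. Lemma 1(1) implies that $\|F-\bar F\|$ and $\|T^l\bar F-\bar F\|$ are $O(\sqrt\beta)$. Thus $\|\chi-\bar F\|=O(\sqrt\beta)$ as well, and
$$\operatorname{cut}_{T^l}(\mathcal U')=\mathbf E_\pi\langle\chi,\chi-T^l\chi\rangle=O(\sqrt\beta).$$

For the third claim, the spectral gaps show that pieces which are not small contribute $O(\beta^{-4}\mathcal E_{A^l}(f))$. It remains to show that small pieces have total volume $O(\sqrt\beta)$. Each of them has $\mu(U)\le\beta/N^2$. If $N=n$, this forces $\mu(U)=0$.

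Otherwise $T^l(u,U)\le N\pi(U)$ for all $u$. Let $C'=2\max_ip_i/\rho_i$. By Lemma 6(1), the pieces with $\pi(U)>C'\mu(U)$ have total $\pi$-measure $\approx0$. Every other small piece has $T^l(u,U)\le C'\beta\le1/2$. So these pieces have total $\pi$-measure at most $2\operatorname{cut}_{T^l}(\mathcal U')=O(\sqrt\beta)$. By Lemma 6(1), the same bound holds for $\mu$. □
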